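\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GAVD}{\textup{(GAVD$_{\gamma,\varepsilon}$)}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Sharp asymptotics of the regularizing potential]
{Sharp asymptotics of the regularizing potential in a second order evolution
equation with vanishing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an infinite dimensional Hilbert space we consider the system
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\varepsilon(t)\nabla U(x(t))=0,
\]
where $\Phi$ and $U$ are smooth convex functions with a common minimizer,
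$\varepsilon$ decreases to $0$, and $\gamma(t)\sim\alpha/t^{\theta}$ with
$0\le\theta\le1$ and $\alpha>3$ if $\theta=1$. We ask when, and by how much,
$U(x(t))$ can move away from $\min U$. First, $U(x(t))\to\min U$ for all data if
and only if $\liminf t^{1+\theta}\varepsilon(t)>0$. Thus this pointwise
hypothesis of Elloumi, May and Mnasri cannot be replaced by the usual slow
control condition $\int^{\infty}t^{\theta}\varepsilon\,dt=\infty$. Second, the
sets of times along which $U(x(t))$ can stay away from $\min U$ are exactly the
sets of finite capacity for the form
\[
\int^{\infty}\big(tf'(t)^2+t^{\theta}\varepsilon(t)f(t)^2\big)\,dt .
\]
Both results extend to hierarchical problems under the Attouch--Czarnecki
condition. Third, if $\varepsilon(2t)\ge c\,\varepsilon(t)$, a dyadic version of
this form characterizes all the functions that can bound $U(x(t))-\min U$ from
below.
\end{abstract}
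\maketitle

\section{Introduction and main results}

We work in a real Hilbert space $(\HH,\langle\cdot,\cdot\rangle)$, of infinite
dimension unless the contrary is stated. Given $t_0>0$, we study on
$[t_0,+\infty)$ the system
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\varepsilon(t)\nabla U(x(t))=0
\tag{GAVD$_{\gamma,\varepsilon}$}
\end{equation}
of Elloumi, May and Mnasri \cite{EMM}. Its last term is meant to make the
trajectory minimize $U$ among the minimizers of $\Phi$. Our purpose is to
determine how well it does so when $U$ is convex but not strongly convex.

The following hypotheses are in force everywhere.

\begin{description}
\item[H$_1$] $\Phi,U:\HH\to\mathbb R$ are convex and differentiable, their
gradients are Lipschitz on bounded sets, and their infima $\Phi^*,U^*$ are
finite. Their sets of minimizers are denoted by $S_\Phi$ and $S_U$.

\item[H$_2$] $\gamma$ is positive and continuous, and
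$t^{\theta}\gamma(t)\to\alpha\in(0,+\infty)$, where $0\le\theta\le1$ and
$\alpha>3$ if $\theta=1$.

\item[H$_3$] $\varepsilon$ is positive, locally absolutely continuous and
nonincreasing, with limit $0$.
\end{description}

Hypothesis H$_2$ covers the dampings of \cite[Theorems 1.3 and 1.4]{EMM}. Since
the energy
\begin{equation}\label{energy}
\tfrac12\|x'(t)\|^2+\Phi(x(t))-\Phi^*+\varepsilon(t)\big(U(x(t))-U^*\big)
\end{equation}
is nonincreasing, each Cauchy problem at $t_0$ has a unique global classical
solution.

We call the pair $(\Phi,U)$ \emph{consistent} if $S_\Phi\cap S_U\ne\emptyset$.
We call it \emph{admissible} if $S_\Phi\neq\emptyset$, $U$ attains its minimum
$\bar U$ on $S_\Phi$, and
\begin{equation}\label{AC}
\int_{t_0}^{+\infty}t^{\theta}\omega(K\varepsilon(t))\,dt<+\infty
\quad\text{for every }K>0,
\end{equation}
where
\[
\omega(r)=\sup_{v\in\HH}\big\{r(\bar U-U(v))-(\Phi(v)-\Phi^*)\big\},
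\qquad r\ge0 .
\]
Up to its sign, $\omega$ is the function used in \cite{Ca,ACC}. Condition
\eqref{AC} follows from the Attouch--Czarnecki condition on the Fenchel
conjugate of $\Phi$; see \cite[inequality (13)]{BCCH}. A consistent pair is
admissible, with $\bar U=U^*$ and $\omega=0$.

We first review what is known. For constant $\gamma$ and $U=\frac12\|\cdot\|^2$,
Attouch and Czarnecki \cite{AC02} obtained strong convergence to the minimizer of
$U$ on $S_\Phi$ when $\int^{\infty}\varepsilon\,dt=\infty$. Under H$_2$, this
slow control condition takes the form
\begin{equation}\label{slow}
\int_{t_0}^{+\infty}t^{\theta}\varepsilon(t)\,dt=+\infty .
\end{equation}
For constant $\gamma$ and a general convex $U$, the same authors
\cite[Theorem 2.1]{AC17} proved weak convergence and $U(x(t))\to\bar U$. Besides
\eqref{slow} and their conjugate condition, they assumed
$-\varepsilon'\le k\varepsilon^2$. More recently, Bo\c t, Chenchene, Csetnek and
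Hulett \cite{BCCH}, improving on Merchav, Sabach and Teboulle \cite{MST},
treated $\gamma=\alpha/t$ with $\alpha>3$ and $\varepsilon=c/t^{\delta}$, in
discrete and continuous time. They obtained $|U(x(t))-\bar U|=o(t^{\delta-2})$
for a range of exponents $\delta<2$ under a H\"olderian growth condition on
$\Phi$. For $\delta=2$ they obtained $U(x(t))\to\bar U$, without a rate, under
the Attouch--Czarnecki condition.

The hypotheses of \cite{AC17} and \cite{BCCH} just quoted all imply
\begin{equation}\label{point}
\liminf_{t\to+\infty}t^{1+\theta}\varepsilon(t)>0 .
\end{equation}
This condition is isolated in \cite{EMM}, where it appears side by side with
\eqref{slow}. For a power damping, the relevant statements are the following.

\begin{theorem}[Elloumi, May and Mnasri]\label{ThEMM}
Let $\gamma(t)=\alpha/t^{\theta}$, let $(\Phi,U)$ be consistent, and let $x$
solve \GAVD.
\begin{description}
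\item[A] Under \eqref{point}, $x(t)$ converges weakly to a point of
$S_\Phi\cap S_U$ and the energy \eqref{energy} is $o(t^{-1-\theta})$. In
particular $U(x(t))\to U^*$.
\item[B] Under \eqref{slow}, if $U$ is strongly convex, $x(t)$ converges
strongly to the minimizer of $U$.
\end{description}
\end{theorem}

Condition \eqref{point} may look like an artifact of the proof. For consistent
pairs, \eqref{slow} already gives $\liminf U(x(t))=U^*$, and it gives the full
limit in finite dimension (Remark \ref{finite}). So we ask: \emph{once $U(x(t))$
has become small, can it rise again, at which times, and how high?} We know of
no earlier work on this question.

Our first theorem shows that \eqref{point} is the exact threshold. Its first
part extends the results of \cite{AC17,BCCH} on the values of $U$ along
trajectories to every nonincreasing $\varepsilon$ satisfying \eqref{point},
without H\"olderian growth. Its second part applies for instance to
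$\varepsilon(t)=1/(t^{1+\theta}\ln\ln t)$, which satisfies \eqref{slow}.

\begin{theorem}[Threshold for the minimization of $U$ by \GAVD]\label{Threshold}
\hfill
\begin{description}
\item[a] For every admissible pair and every solution $x$,
\begin{equation}\label{rate}
|U(x(t))-\bar U|=o\Big(\frac{1}{t^{1+\theta}\varepsilon(t)}\Big).
\end{equation}
\item[b] If \eqref{point} fails, there are an orthogonal projection $P$, a
convex function $\Phi$ with $1$-Lipschitz gradient and $S_\Phi=\{0\}$, and a
solution $x$ for $U(v)=\frac12\|Pv\|^2$, such that
\[
x(t)\rightharpoonup0\qquad\text{and}\qquad\limsup_{t\to+\infty}U(x(t))>0 .
\]
\end{description}
Hence $U(x(t))\to\bar U$ for all solutions and all admissible pairs (or all
consistent pairs) if and only if \eqref{point} holds.
\end{theorem}

The second theorem says at which times the failure can occur. Call an unbounded
set $B\subset[t_0,+\infty)$ \emph{exceptional} if, for some admissible pair and
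some solution $x$,
\[
\liminf_{t\to+\infty,\ t\in B}|U(x(t))-\bar U|>0 .
\]

\begin{theorem}[Exceptional sets of \GAVD]\label{Capacity}
An unbounded set $B$ is exceptional if and only if there is a locally Lipschitz
function $f:[t_0,+\infty)\to\mathbb R$ such that
\begin{equation}\label{cap}
f\ge1\ \text{on }B\qquad\text{and}\qquad
\int_{t_0}^{+\infty}\big(tf'(t)^2+t^{\theta}\varepsilon(t)f(t)^2\big)\,dt<+\infty .
\end{equation}
In that case the pair can be chosen consistent, with $U(v)=\frac12\|Pv\|^2$ for
an orthogonal projection $P$ and with $\nabla\Phi$ $1$-Lipschitz.
\end{theorem}

The third theorem describes every possible lower bound for $U(x(t))-U^*$,
monotone or not. Here we assume the doubling condition
\begin{equation}\label{doubling}
\inf_{t\ge t_0}\varepsilon(2t)/\varepsilon(t)>0,
\end{equation}
which holds for products of powers and iterated logarithms. For $2^k\ge t_0$ we
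put
\[
I_k=[2^k,2^{k+1}),\qquad V_k=2^{(1+\theta)k}\varepsilon(2^k).
\]

\begin{theorem}[Decay profiles of \GAVD]\label{Profile}
Assume \eqref{doubling}. For any function $\rho:[t_0,+\infty)\to[0,+\infty)$,
the following are equivalent.
\begin{description}
\item[i] There are a consistent pair and a solution $x$ such that
$U(x(t))-U^*\ge\rho(t)$ for all large $t$.
\item[ii] There is a bounded nonnegative sequence $(u_k)$ such that
$\rho\le u_k^2$ on $I_k$ for all large $k$, and
\[
\sum_k\big((u_{k+1}-u_k)^2+V_ku_k^2\big)<+\infty .
\]
\end{description}
In \textup{(i)}, $U$ can be chosen quadratic and both gradients $1$-Lipschitz.
\end{theorem}

Here are two explicit consequences.

\begin{corollary}\label{Cor}\hfill
\begin{description}
\item[a] Let $\varepsilon(t)=t^{-1-\theta}(\ln t)^{-\beta}$ for large $t$, with
$0<\beta\le1$, and let $\nu>0$. The times $\exp(n^{\nu})$, for large
$n\in\mathbb N$, form an exceptional set if and only if $\nu>2/\beta$.
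\item[b] Assume \eqref{point} and \eqref{doubling}. For every positive function
$\sigma(t)\to0$ there are a consistent pair and a solution such that
\[
U(x(t))-U^*\ge\frac{\sigma(t)}{t^{1+\theta}\varepsilon(t)}
\]
along a sequence of times tending to $+\infty$.
\end{description}
\end{corollary}

So \eqref{rate} is optimal. In particular no rate at all, not even a logarithmic
one, can be added to the continuous time result of \cite{BCCH} for $\delta=2$.

\begin{remark}
The main new tool is Lemma \ref{Tracking}. It builds a convex potential that
makes the inertial system follow a prescribed curve, with an error controlled by
the Dirichlet integral of the curve in logarithmic time. The other ingredients
have the following origins. The Lyapunov function adapts those of
\cite{SBC,ACa}. Convex hulls of the tails of a curve are a standard device in
the theory of self-contracted curves \cite{DDDL}; see also \cite{DL} for the
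realization of such curves by first order convex gradient flows. The curve
\eqref{zeta} comes from Hundal's example \cite{Hu}, and the dyadic truncation in
Section 4 is Maz'ya's \cite{Mz}.

Failure of strong convergence for a single potential is known, see Baillon
\cite{Ba} and, for Nesterov's method, \cite{FW}. In those examples the values do
converge. The closest analogue of Theorem \ref{Profile} is due to Siegel and
Wojtowytsch \cite{SW}, who showed that along a convex gradient flow the excess
objective can decay as slowly as any monotone integrable function. The
difference term in (ii) has no counterpart there.
\end{remark}

\section{The threshold for the minimization of $U$ by \GAVD}

We prove Theorem \ref{Threshold} by means of four lemmas, which also serve in
the next two sections. From now on $\Phi^*=0$. Put
\[
\Gamma(t)=\int_t^{+\infty}\exp\Big(-\int_t^r\gamma\Big)dr,
\qquad\text{so that}\qquad\Gamma'=\gamma\Gamma-1 .
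\]
By H$_2$ and l'H\^opital's rule, $\Gamma(t)/t^{\theta}$ tends to $1/\alpha$ if
$\theta<1$ and to $1/(\alpha-1)$ if $\theta=1$. Accordingly $\Gamma'$ tends to
$0$ or to $1/(\alpha-1)<\frac12$. We fix $t_1\ge\max\{1,t_0\}$,
$\kappa\in(0,\frac12)$ and $C>0$ such that
\begin{equation}\label{Gamma}
\Gamma'(t)\le\kappa,\qquad C^{-1}t^{\theta}\le\Gamma(t)\le Ct^{\theta}
\qquad(t\ge t_1),
\end{equation}
and we set $\mu=(1-2\kappa)/(2+2\kappa)\in(0,\frac12)$. The letter $C$ denotes
constants that may change from line to line.

\begin{lemma}\label{Lyap}
Let $x$ be a solution. Let $m$ be a nondecreasing locally Lipschitz function
with $m(t)\le U(x(t))$, and let $z:[t_1,+\infty)\to\HH$ be locally Lipschitz.
Define
\begin{gather*}
\Psi_t(v)=\Phi(v)+\varepsilon(t)(U(v)-m(t)),\qquad p(t)=\Psi_t(x(t))\ge0,\\
W=\tfrac12\|x'\|^2+p,\qquad y=x+\Gamma x',\qquad
F=\Gamma^2p+\tfrac12\|y-z\|^2+\mu\Gamma^2W .
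\end{gather*}
Then $\|x-z\|^2\le4F/\mu$ and, almost everywhere on $[t_1,+\infty)$,
\begin{align}
W'&\le-\gamma\|x'\|^2,\label{W}\\
F'&\le-2\mu\Gamma W+\Gamma\Psi_t(z)+\langle z-y,z'\rangle.\label{F}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $\|x-z\|^2\le2\|y-z\|^2+4\Gamma^2W$. Let
$g=\nabla\Psi_t(x)$. Since $\varepsilon'(U(x)-m)-\varepsilon m'\le0$, we have
$p'\le\langle g,x'\rangle$, and \eqref{W} follows from the equation. Next,
$y'=\Gamma(x''+\gamma x')=-\Gamma g$. By convexity of $\Psi_t$,
\begin{align*}
\big(\Gamma^2p+\tfrac12\|y-z\|^2\big)'
&\le2\Gamma\Gamma'p+\Gamma\langle g,z-x\rangle+\langle z-y,z'\rangle\\
&\le(2\kappa-1)\Gamma p+\Gamma\Psi_t(z)+\langle z-y,z'\rangle .
\end{align*}
Moreover, by \eqref{W},
\[
(\Gamma^2W)'\le2\Gamma\Gamma'p+\Gamma(\Gamma'-\gamma\Gamma)\|x'\|^2
\le2\kappa\Gamma p-\Gamma\|x'\|^2 .
\]
Since $2\kappa-1+2\kappa\mu=-2\mu$, these two inequalities give \eqref{F}.
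\end{proof}

The next lemma contains all the upper bounds that we need.

\begin{lemma}\label{Apriori}
Let $(\Phi,U)$ be admissible and let $x$ be a solution. Then $x$ is bounded,
\begin{equation}\label{Dir}
\int_{t_1}^{+\infty}t\|x'(t)\|^2dt<+\infty,
\end{equation}
and there is a nonincreasing function $G$ on $[t_1,+\infty)$ such that
\begin{equation}\label{G}
\Phi(x(t))\le G(t),\qquad\varepsilon(t)|U(x(t))-\bar U|\le G(t),\qquad
\int_{t_1}^{+\infty}t^{\theta}G(t)\,dt<+\infty .
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma \ref{Lyap} with $z$ a fixed minimizer of $U$ on $S_\Phi$ and
\[
m(t)=\min\Big\{\bar U,\ \inf_{r\ge t}U(x(r))\Big\}.
\]
This function is nondecreasing. It is locally Lipschitz because its increment on
an interval is at most the oscillation of $U\circ x$ there. Put
$G=W+\omega(\varepsilon/\mu)$. The function $\omega$ is convex and nonnegative
with $\omega(0)=0$, hence nondecreasing. So $G$ is nonincreasing.

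For $r\ge t$ we have $\Phi(x(r))\le W(r)\le W(t)$. The definition of $\omega$
then gives $\varepsilon(t)(\bar U-U(x(r)))\le\mu G(t)$. Taking the supremum over
$r\ge t$, and using $G\ge0$, we get
\[
\Psi_t(z)=\varepsilon(t)(\bar U-m(t))\le\mu G(t).
\]
Thus \eqref{F} yields $F'\le-\mu\Gamma W+\mu\Gamma\omega(\varepsilon/\mu)$. By
\eqref{AC} and \eqref{Gamma}, $F$ is bounded and $t^{\theta}W$ is integrable.
Hence $x$ is bounded and $t^{\theta}G$ is integrable. The inequalities
\[
-\mu G\le\varepsilon(m-\bar U)\le\varepsilon(U(x)-\bar U)
\le\varepsilon(U(x)-m)\le W
\]
complete the proof of \eqref{G}. Finally, multiplying \eqref{W} by
$t^{1+\theta}$ and integrating by parts,
\[
\int_{t_1}^{+\infty}t^{1+\theta}\gamma\|x'\|^2dt
\le t_1^{1+\theta}W(t_1)+(1+\theta)\int_{t_1}^{+\infty}t^{\theta}W\,dt<+\infty .
\]
By H$_2$, this gives \eqref{Dir}.
\end{proof}

We now go in the opposite direction. Take a curve that never moves away from its
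own future or from the origin, and for which $\int t\|z'\|^2dt$ and
$\int t^{\theta}\varepsilon U(z)\,dt$ are small. We show that it is uniformly
close to a true solution.

\begin{lemma}[Tracking]\label{Tracking}
Let $\HH$ have any dimension. Let $U\ge0$ be convex with Lipschitz gradient and
$U(0)=0$. Let $z:[t_1,+\infty)\to\HH$ be locally Lipschitz, with $U(z(t_1))=0$
and
\[
D:=\int_{t_1}^{+\infty}t\|z'(t)\|^2dt<+\infty .
\]
Denote by $K_t$ the closed convex hull of $\{0\}\cup z([t,+\infty))$, and assume
that for almost every $t$
\begin{equation}\label{SC}
\langle z'(t),v-z(t)\rangle\ge0\qquad\text{for all }v\in K_t .
\end{equation}
Then the function
\begin{equation}\label{Phi}
\Phi(v)=\frac{1+\theta}{2}\int_{t_1}^{+\infty}\dist(v,K_r)^2\,\frac{dr}{r^{2+\theta}}
\end{equation}
is convex and nonnegative, has a $1$-Lipschitz gradient, and vanishes exactly on
$\bigcap_rK_r$, which contains $0$. The solution of \GAVD\ with $x(t_1)=z(t_1)$
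and $x'(t_1)=0$ satisfies
\begin{equation}\label{track}
\|x(t)-z(t)\|^2\le C_0\Big(D+\int_{t_1}^{t}r^{\theta}\varepsilon(r)U(z(r))\,dr\Big)
\qquad(t\ge t_1),
\end{equation}
where $C_0$ depends only on $\gamma$ and $t_1$.
\end{lemma}

\begin{proof}
In this proof the constants depend only on $\gamma$ and $t_1$. The sets $K_r$
decrease with $r$ and contain $0$. Each function $\frac12\dist(\cdot,K_r)^2$ is
convex with $1$-Lipschitz gradient, and the measure
$(1+\theta)r^{-2-\theta}dr$ on $[t_1,+\infty)$ has mass at most $1$. This gives
the stated properties of $\Phi$. Both gradients being Lipschitz, $x$ is defined
on all of $[t_0,+\infty)$. We use Lemma \ref{Lyap} with $m=0$ and estimate the
last two terms of \eqref{F}.

\textbf{Step 1: the motion of $z$.} Keeping only $r\ge t$ in \eqref{Phi}, we
find
\[
\dist(x(t),K_t)^2\le2t^{1+\theta}\Phi(x(t))\le2t^{1+\theta}W(t).
\]
Together with \eqref{Gamma} and $\theta\le1$, this gives
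\[
\dist(y,K_t)\le\dist(x,K_t)+\Gamma\|x'\|\le C\sqrt{t\,\Gamma W}.
\]
By \eqref{SC}, $\langle z-y,z'\rangle\le\langle v-y,z'\rangle$ for every
$v\in K_t$. Therefore
\[
\langle z-y,z'\rangle\le\|z'\|\dist(y,K_t)\le2\mu\Gamma W+Ct\|z'\|^2,
\]
and \eqref{F} becomes
\begin{equation}\label{F2}
F'\le C\big(t\|z'\|^2+t^{\theta}\Phi(z)+t^{\theta}\varepsilon U(z)\big).
\end{equation}

\textbf{Step 2: the values of $\Phi$ on the curve.} For $r\le t$ we have
$z(t)\in K_r$. For $r>t$, the Cauchy--Schwarz inequality gives
\[
\dist(z(t),K_r)^2\le\|z(r)-z(t)\|^2
\le\ln\frac rt\int_t^r\tau\|z'(\tau)\|^2d\tau .
\]
For each $\tau>0$, the substitution $t=\tau e^{-a}$, $r=\tau e^{b}$ shows that
\[
\int_0^{\tau}\!\!\int_{\tau}^{+\infty}\frac{t^{\theta}}{r^{2+\theta}}\ln\frac rt\,dr\,dt
=\int_0^{+\infty}\!\!\int_0^{+\infty}(a+b)e^{-(1+\theta)(a+b)}\,da\,db
=\frac{2}{(1+\theta)^3}.
\]
By Fubini's theorem, $\int_{t_1}^{+\infty}t^{\theta}\Phi(z(t))\,dt\le D$. The
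same bound on the distance, at $t=t_1$, gives $t_1^{1+\theta}\Phi(z(t_1))\le D$.
Hence
\[
F(t_1)=(1+\mu)\Gamma(t_1)^2\Phi(z(t_1))\le CD .
\]
Integrating \eqref{F2} and using $\|x-z\|^2\le4F/\mu$, we obtain \eqref{track}.
\end{proof}

Fix an orthonormal sequence $(e_n)_{n\ge0}$ in $\HH$, and let $P$ be the
orthogonal projection onto the closed span of $e_1,e_3,e_5,\dots$. For
$\lambda\in(0,1]$ put
\[
Q_\lambda(f)=\int_{t_1}^{+\infty}\big(tf'^2+\lambda t^{\theta}\varepsilon f^2\big)\,dt,
\qquad\text{and let}\qquad\eta=\frac1{4\pi^2C_0}.
\]

\begin{lemma}\label{Block}
Let $\lambda\in(0,1]$ and $U(v)=\frac\lambda2\|Pv\|^2$. Let
$f:[t_1,+\infty)\to[0,1]$ be locally Lipschitz, with $f(t_1)=0$ and
$Q_\lambda(f)\le\eta$. There is a convex function $\Phi\ge0$ with $\Phi(0)=0$
and $1$-Lipschitz gradient such that the solution with $x(t_1)=e_0$,
$x'(t_1)=0$ satisfies
\[
U(x(t))\ge\lambda/8\qquad\text{whenever }f(t)=1 .
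\]
If the sets $\{f=0\}$ and $\{f=1\}$ are both unbounded, then $S_\Phi=\{0\}$.
\end{lemma}

\begin{proof}
Define a curve $\zeta:[0,+\infty)\to\HH$ by
\begin{equation}\label{zeta}
\zeta\big(n\tfrac\pi2+\varphi\big)=\cos\varphi\;e_n+\sin\varphi\;e_{n+1}
\qquad\big(n\ge0,\ 0\le\varphi<\tfrac\pi2\big).
\end{equation}
It has unit speed, lies on the unit sphere, tends weakly to $0$, and satisfies
$\|P\zeta(s)\|=|\sin s|$. Its right derivative satisfies
\begin{equation}\label{Hundal}
\langle\zeta'(s),\zeta(s)\rangle=0,\qquad
\langle\zeta'(s),\zeta(\tilde s)\rangle\ge0\quad(\tilde s\ge s).
\end{equation}
Indeed, the last product equals $\sin(\tilde s-s)$ if $\tilde s$ is on the same
quarter circle as $s$. It is a product of two nonnegative cosines on the next
quarter circle, and it is $0$ afterwards.

Consider the connected components of $\{f>\frac12\}$ that meet $\{f=1\}$. By
continuity of $f$, only finitely many of them meet any bounded interval. Let
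$(a,b)$ be one of them, so that $f(a)=\frac12$. Let $a'$ be its first point
where $f=1$. If $b<+\infty$, then $f(b)=\frac12$, and we let $b'$ be its last
point where $f=1$. We call $[a,a']$, and $[b',b]$ when $b<+\infty$,
\emph{transition intervals}.

Let $s(\cdot)$ be the continuous function with $s(t_1)=0$ that increases by
$\pi/2$ on each transition interval, affinely in $\ln t$, and is locally
constant elsewhere. Then $\sin s=0$ outside the components under consideration,
and
\[
|\sin s|=1\ \text{on }\{f=1\},\qquad\sin^2s\le4f^2\ \text{everywhere}.
\]
On a transition interval $[c,d]$ we have
$\frac14=(f(d)-f(c))^2\le\ln(d/c)\int_c^dtf'^2dt$. Hence
\[
\int_c^dts'^2dt=\frac{\pi^2}{4\ln(d/c)}\le\pi^2\int_c^dtf'^2dt .
\]

The curve $z=\zeta\circ s$ satisfies \eqref{SC} by \eqref{Hundal}, and
$U(z(t_1))=U(e_0)=0$. The estimates above give
\[
\int_{t_1}^{+\infty}\big(t\|z'\|^2+t^{\theta}\varepsilon U(z)\big)dt
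\le\pi^2Q_\lambda(f)\le\frac1{4C_0}.
\]
With $\Phi$ as in \eqref{Phi}, Lemma \ref{Tracking} yields $\|x-z\|\le\frac12$.
Where $f=1$ we have $\|Pz\|=1$, so $\|Px\|\ge\frac12$ and $U(x)\ge\lambda/8$.

If $\{f=0\}$ and $\{f=1\}$ are unbounded, there are infinitely many transition
intervals. Then $s(t)\to+\infty$ and $z(t)\rightharpoonup0$. Any
$v\in\bigcap_rK_r$ satisfies
$\|v\|^2\le\sup_{t\ge r}|\langle z(t),v\rangle|$ for every $r$, so $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Threshold}]
\textbf{Assertion (a).} The function $G$ of Lemma \ref{Apriori} is
nonincreasing, so $t^{1+\theta}G(t)\le C\int_{t/2}^tr^{\theta}G(r)\,dr\to0$.
Thus \eqref{rate} follows from \eqref{G}.

\textbf{Assertion (b).} Since \eqref{point} fails, we can choose times
$T_n\ge t_1$, $n\ge1$, such that
\[
T_{n+1}>e^{2n^2}T_n,\qquad e^{4n^2}T_n^{1+\theta}\varepsilon(T_n)\le n^{-2}.
\]
Let $f_n$ be the continuous function that vanishes outside
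$(T_n,e^{2n^2}T_n)$, equals $1$ at $e^{n^2}T_n$, and is affine in $\ln t$ on
the two remaining intervals. Then $\int tf_n'^2dt=2n^{-2}$. Since $\varepsilon$
is nonincreasing, $\int t^{\theta}\varepsilon f_n^2dt\le n^{-2}$. For $n_0$
large, $f=\sum_{n\ge n_0}f_n$ therefore satisfies $Q_1(f)\le\eta$.

Lemma \ref{Block} provides $\Phi$ with $S_\Phi=\{0\}$ and a solution with
$U(x(e^{n^2}T_n))\ge\frac18$ for all $n\ge n_0$. The pair is consistent, so by
Lemma \ref{Apriori} the solution is bounded and $\Phi(x(t))\to0$. Since $\Phi$
is weakly lower semicontinuous, $0$ is the only weak cluster point of $x(t)$.
Hence $x(t)\rightharpoonup0$.
\end{proof}

\begin{remark}\label{finite}
Under \eqref{slow}, assertion (b) needs infinitely many dimensions. Indeed, for
a consistent pair, \eqref{slow} and \eqref{G} give times $r_n\to+\infty$ with
$U(x(r_n))\to U^*$. If $\dim\HH<\infty$, we may assume that
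$x(r_n)\to z\in S_\Phi\cap S_U$. With this $z$ and $m=U^*$, the function $F$ is
nonincreasing, and $F(r_n)\to0$ because $\Gamma^2W\to0$. So $x(t)\to z$.

At a prescribed time, however, the obstruction is already present in the plane.
Assume \eqref{doubling}, and let $U(v)=\frac\lambda2v_2^2$ on $\mathbb R^2$. Let
$z=(\cos s,\sin s)$, where $s$ goes from $0$ to $\pi/2$ on $[T/\Lambda,T]$,
affinely in $\ln t$, and is constant before and after. Fix a large $\Lambda$,
and then take $\lambda=c\min\{1,1/(T^{1+\theta}\varepsilon(T))\}$ with a small
$c>0$, both $\Lambda$ and $c$ being independent of $T\ge\Lambda t_1$. Then
\eqref{track} gives $\|x(T)-z(T)\|\le\frac12$. So
\[
\|x(t_1)\|=1,\qquad x'(t_1)=0,\qquad
U(x(T))\ge\frac c8\min\Big\{1,\frac1{T^{1+\theta}\varepsilon(T)}\Big\}.
\]
\end{remark}

\section{Exceptional sets of \GAVD}

This section contains the proofs of Theorem \ref{Capacity} and of Corollary
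\ref{Cor}(a).

\begin{proof}[Proof of Theorem \ref{Capacity}]
\textbf{Step 1: necessity.} Suppose that $|U(x(t))-\bar U|\ge\delta>0$ for all
large $t\in B$, and put $f=|U\circ x-\bar U|/\delta$. The solution is bounded
and $U$ is Lipschitz on bounded sets. So $f$ is bounded, $|f'|\le C\|x'\|$
almost everywhere, and $\varepsilon f^2\le CG$. By \eqref{Dir} and \eqref{G},
the integral in \eqref{cap} is finite. After a modification of $f$ on a bounded
interval, $f\ge1$ on all of $B$.

\textbf{Step 2: sufficiency.} Let $f$ satisfy \eqref{cap}. By truncation we may
assume $0\le f\le1$. For $T>t_1$, let $\chi_T$ be equal to $0$ for $t\le T$,
equal to $1$ for $t\ge T^2$, and affine in $\ln t$ in between. Then
\[
Q_1(\chi_Tf)\le\frac2{\ln T}
+2\int_T^{+\infty}\big(tf'^2+t^{\theta}\varepsilon f^2\big)dt\le\eta
\]
for $T$ large. Lemma \ref{Block} gives a consistent pair of the required form
and a solution with $U(x(t))\ge\frac18$ on $B\cap[T^2,+\infty)$.
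\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}(a)]
In the variable $\xi=\ln t$, the tail of the integral in \eqref{cap} is
\[
\int^{+\infty}\big(f_\xi^2+\xi^{-\beta}f^2\big)\,d\xi,
\]
and the constraint is $f\ge1$ at the points $\xi_n=n^{\nu}$.

Let $\nu\beta>2$. For large $n$, the tent function of height $1$, center
$\xi_n$ and half-width $\xi_n^{\beta/2}$ has energy $O(n^{-\nu\beta/2})$. The
maximum of these tents has finite energy, so the set is exceptional.

Let $\nu\beta\le2$, and let $f$ satisfy the constraint. Put
$L_n=\min\{\xi_{n+1}-\xi_n,\ \xi_n^{\beta/2}\}$. On $[\xi_n,\xi_n+L_n]$, either
$f\ge\frac12$ throughout, or
$\int f_\xi^2\,d\xi\ge1/(4L_n)\ge\frac14L_n\xi_n^{-\beta}$. In both cases the
energy on this interval is at least a constant multiple of
\[
L_n\xi_n^{-\beta}\ge c\min\{n^{\nu(1-\beta)-1},\,n^{-\nu\beta/2}\}\ge c/n .
\]
The intervals do not overlap, so the total energy is infinite.
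\end{proof}

\section{Decay profiles of \GAVD}

It remains to prove Theorem \ref{Profile}, and we assume \eqref{doubling} from
now on. The ratios $V_{k+1}/V_k$ then lie between two positive constants. The
error in Lemma \ref{Tracking} is not known to tend to zero, so a single
application of that lemma does not give a decaying lower bound. We will
superpose countably many solutions of different sizes.

By a \emph{model} we mean a triple $(\Phi,U,x)$ of the following kind. The
functions $\Phi$ and $U$ are convex and nonnegative, vanish at $0$, and have
$1$-Lipschitz gradients; $U$ is a quadratic form; and $x$ solves \GAVD\ with
$x'(t_1)=0$. The \emph{cost} of the model is $\|x(t_1)\|^2$ and its
\emph{profile} is the function $U\circ x$. Two operations are available.

\emph{Scaling.} For $R>0$, the triple $(R^2\Phi(\cdot/R),U,Rx)$ is a model. Its
cost and its profile are those of $(\Phi,U,x)$ multiplied by $R^2$.

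\emph{Addition.} Let $(\Phi_i,U_i,x_i)$ be at most countably many models with
summable costs. Identify $\HH$ with the Hilbert sum of as many copies of itself,
and set $\Phi(v)=\sum_i\Phi_i(v_i)$ and $U(v)=\sum_iU_i(v_i)$. These series
converge, since their terms are at most $\frac12\|v_i\|^2$. The gradients act
componentwise and are $1$-Lipschitz. By uniqueness, the solution that is at rest
at $(x_i(t_1))_i$ at time $t_1$ has components $x_i$. We obtain a model whose
cost is the sum of the costs and whose profile is the sum of the profiles.

Fix an integer $N\ge16/\eta$ and an integer $k_0$ with $2^{k_0-N}\ge t_1$. For a
sequence $w=(w_k)_{k\ge k_0}$ put
\[
q(w)=\sum_{k\ge k_0}\big((w_{k+1}-w_k)^2+V_kw_k^2\big).
\]
The next lemma removes the smallness assumption from Lemma \ref{Block}.

\begin{lemma}\label{Level}
There is a constant $C_1$, depending only on $\gamma$, $\varepsilon$, $t_1$ and
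$N$, with the following property. For every sequence $w$ in $[0,1]$ with
$w_{k_0}=0$ and $q(w)<+\infty$, there is a model of cost at most $C_1(1+q(w))$
whose profile is at least $1$ on $I_k$ whenever $w_k=1$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the family of those maximal intervals of integers in
$\{k:w_k>\frac12\}$ that contain an index with $w_k=1$. If $\mathcal J$ is
empty, the zero solution suffices. For $J\in\mathcal J$, let $k^-$ be the first
index in $J$ with $w_k=1$, and put $\ell^-=k^--\min J+1$. If $J$ is finite, let
$k^+$ be the last such index, and put $\ell^+=\max J+1-k^+$. We have
$\min J>k_0$, and $w\le\frac12$ at the indices adjacent to $J$. So the
Cauchy--Schwarz inequality gives
\begin{equation}\label{ell}
\frac1{\ell^-}\le4\sum_{k=\min J-1}^{k^--1}(w_{k+1}-w_k)^2,\qquad
\frac1{\ell^+}\le4\sum_{k=k^+}^{\max J}(w_{k+1}-w_k)^2 .
\end{equation}
As $J$ varies, all these ranges of summation are disjoint.

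Define a trapezoidal function $g_J$ in the variable $\xi=\log_2t$. It equals $1$
on $[k^-,k^++1]$, vanishes outside $(k^--\ell^--N,\ k^++1+\ell^++N)$, and is
affine on the two remaining intervals. If $J$ is infinite, we let $g_J=1$ for
all $\xi\ge k^-$ and omit the terms involving $\ell^+$. By the choice of $k_0$,
$g_J$ vanishes at time $t_1$. Put
\[
D_J=\int_{t_1}^{+\infty}tg_J'^2\,dt
=\frac1{\ln2}\Big(\frac1{\ell^-+N}+\frac1{\ell^++N}\Big),\qquad
M_J=\int_{t_1}^{+\infty}t^{\theta}\varepsilon g_J^2\,dt .
\]
The choice of $N$ and \eqref{ell} give
\begin{equation}\label{DJ}
D_J\le\eta/4,\qquad\sum_JD_J\le8q(w).
\end{equation}
Next, $\int_{I_k}t^{\theta}\varepsilon\,dt\le2V_k$, and $g_J$ vanishes on $I_k$
unless $\dist(k,J)\le N+1$. Since consecutive $V_k$ are comparable,
\begin{equation}\label{MJ}
M_J\le C\sum_{k\in J}V_k\le4C\sum_{k\in J}V_kw_k^2,
\qquad\text{so}\qquad\sum_JM_J\le4Cq(w).
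\end{equation}

Going through $\mathcal J$ from left to right, we form groups, closing a group
as soon as the sum of its $D_J$ reaches $\eta/4$. The last group may be
infinite. By \eqref{DJ}, there are at most $1+32q(w)/\eta$ groups, and in each
of them the sum of the $D_J$ is at most $\eta/2$. For a group $\mathcal G$, set
\[
f=\max_{J\in\mathcal G}g_J,\qquad M=\sum_{J\in\mathcal G}M_J,\qquad
\lambda=\frac{\eta}{\eta+2M}.
\]
The maximum is locally finite, and $Q_\lambda(f)\le\eta/2+\lambda M\le\eta$.
Lemma \ref{Block} gives a model of cost $1$ whose profile is at least
$\lambda/8$ on $\{f=1\}$. After scaling, the profile is at least $1$ on
$\{f=1\}$ and the cost is $8/\lambda=8+16M/\eta$.

Finally we add the models of all the groups. Every $I_k$ with $w_k=1$ lies in
one of the sets $\{g_J=1\}$, so the profile is at least $1$ there. By
\eqref{MJ} and the bound on the number of groups, the total cost is at most
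$C_1(1+q(w))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Profile}]
\textbf{Step 1: (i) implies (ii).} We first check that $h=\sqrt{U-U^*}$ is
Lipschitz on each ball. Let $L>0$ bound both $\|\nabla U\|$ and the Lipschitz
constant of $\nabla U$ on the concentric ball whose radius is larger by $1$. For
$v$ in the smaller ball,
\[
U^*\le U\big(v-\tfrac1L\nabla U(v)\big)\le U(v)-\tfrac1{2L}\|\nabla U(v)\|^2 .
\]
So for every $\delta>0$ the gradient of $\sqrt{U-U^*+\delta}$ has norm at most
$\sqrt{L/2}$ there. Letting $\delta\to0$ proves the claim.

Put $u_k=\sup_{t\in I_k}h(x(t))$. By Lemma \ref{Apriori} this sequence is
bounded, and $\rho\le u_k^2$ on $I_k$ for large $k$. Moreover
\[
(u_{k+1}-u_k)^2\le C\Big(\int_{2^k}^{2^{k+2}}\|x'\|\,dt\Big)^2
\le C\int_{2^k}^{2^{k+2}}t\|x'\|^2dt,
\]
which is summable by \eqref{Dir}. By \eqref{G}, for large $k$ we have
$\varepsilon(2^{k+1})u_k^2\le G(2^k)$. With \eqref{doubling} and the
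monotonicity of $G$, this gives
\[
V_ku_k^2\le C\,2^{(1+\theta)k}G(2^k)\le C\int_{I_{k-1}}t^{\theta}G\,dt,
\]
which is summable as well.

\textbf{Step 2: (ii) implies (i).} By scaling we may assume $u_k\le1$. Since
only large times matter, we may also assume $u_{k_0}=0$. For $j\ge1$ put
\[
h_j=2^{-j},\qquad w^j_k=\min\big\{1,\ (2u_k/h_j-1)^+\big\}.
\]
The number $\frac12h_jw_k^j$ is the length of $[0,u_k]\cap[h_j/2,h_j]$, and the
intervals $[h_j/2,h_j]$ do not overlap. Hence
\[
\sum_jh_jw^j_k\le2u_k,\qquad
\sum_jh_j|w^j_{k+1}-w^j_k|\le2|u_{k+1}-u_k| .
\]
Squaring these inequalities and dropping the cross terms, we get
\[
\sum_jh_j^2\,q(w^j)\le4q(u)<+\infty .
\]

Apply Lemma \ref{Level} to each $w^j$, and scale the resulting model by
$R=2h_j$. The sum of the costs is at most $4C_1\sum_jh_j^2(1+q(w^j))<+\infty$,
so these models can be added. Let $(\Phi,U,x)$ be their sum. The pair is
consistent and $U^*=0$. If $k>k_0$ and $u_k>0$, choose $j\ge1$ with
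$h_j\le u_k\le2h_j$. Then $w^j_k=1$, and therefore
\[
U(x(t))\ge4h_j^2\ge u_k^2\qquad(t\in I_k).
\]
The bound $U(x(t))\ge u_k^2$ is trivial if $u_k=0$. This proves (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}(b)]
Choose increasing indices $k_n$ with $\sum_n\sigma(2^{k_n})<+\infty$. Put
$u_k^2=\sigma(2^k)/V_k$ if $k$ is one of the $k_n$, and $u_k=0$ otherwise. Then
$\sum_kV_ku_k^2<+\infty$. By \eqref{point}, $\inf_kV_k>0$, so $(u_k)$ is square
summable, and so are its differences. Theorem \ref{Profile} applies to the
function $\rho$ equal to $u_k^2$ on $I_k$. It gives the required inequality at
the times $2^{k_n}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACa} H. Attouch and A. Cabot, Asymptotic stabilization of inertial
gradient dynamics with time-dependent viscosity, J. Differential Equations 263
(2017).

\bibitem{ACC} H. Attouch, A. Cabot and M.-O. Czarnecki, Asymptotic behavior of
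nonautonomous monotone and subgradient evolution equations, Trans. Amer. Math.
Soc. 370 (2018); arXiv:1601.00767.

\bibitem{AC02} H. Attouch and M.-O. Czarnecki, Asymptotic control and
stabilization of nonlinear oscillators with non-isolated equilibria, J.
Differential Equations 179 (2002).

\bibitem{AC17} H. Attouch and M.-O. Czarnecki, Asymptotic behavior of
gradient-like dynamical systems involving inertia and multiscale aspects, J.
Differential Equations 262 (2017); arXiv:1602.00232.

\bibitem{Ba} J.-B. Baillon, Un exemple concernant le comportement asymptotique
de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28
(1978).

\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek and D. A. Hulett,
Accelerating diagonal methods for bilevel optimization: unified convergence via
continuous-time dynamics, arXiv:2505.14389.

\bibitem{Ca} A. Cabot, Proximal point algorithm controlled by a slowly
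vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15
(2005).

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant,
Rectifiability of self-contracted curves in the Euclidean space and
applications, J. Geom. Anal. 25 (2015).

\bibitem{DL} E. Durand-Cartagena and A. Lemenant, Self-contracted curves are
gradient flows of convex functions, Proc. Amer. Math. Soc. 147 (2019).

\bibitem{EMM} M. Elloumi, R. May and C. Mnasri, Asymptotic for a second order
evolution equation with vanishing damping term and Tikhonov regularization,
arXiv:1711.11241.

\bibitem{FW} \emph{FISTA converges only weakly}, preprint, arXiv:2612.10287.

\bibitem{Hu} H. S. Hundal, An alternating projection that does not converge in
norm, Nonlinear Anal. 57 (2004).

\bibitem{Mz} V. Maz'ya, \emph{Sobolev Spaces with Applications to Elliptic
Partial Differential Equations}, 2nd ed., Springer, 2011.

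\bibitem{MST} R. Merchav, S. Sabach and M. Teboulle, A fast algorithm for
convex composite bi-level optimization, preprint (2024).

\bibitem{SW} J. W. Siegel and S. Wojtowytsch, A qualitative difference between
gradient flows of convex functions in finite- and infinite-dimensional Hilbert
spaces, arXiv:2310.17610.

\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es, A differential equation for
modeling Nesterov's accelerated gradient method: theory and insights, J. Mach.
Learn. Res. 17 (2016).

\end{thebibliography}
\end{document}
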